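# Time-triggered control over communication channels that reorder packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation and stabilization of an unstable linear plant whose sensor sends one packet from an alphabet of $q$ symbols every $T$ seconds. Each packet suffers an unknown delay of at most $\gamma$, may overtake earlier packets, and is acknowledged on arrival. Let $w=\lfloor\gamma/T\rfloor+1$, and let $h$ be the entropy rate of the plant, including the required convergence rate. The condition $\binom{q+w-1}{w}\ge 2^{hwT}$ is necessary. We prove that its strict form is sufficient whenever $q\ge 2^{18}w^5(w!)^2$, assuming controllability in the case of stabilization. This determines the zero-error feedback capacity of the channel for these alphabets. For every $w$, the least packet size is $hT+\frac1w\log w!+O(2^{-hT})$ bits. As $hT$ and $w$ grow, event triggering at the same packet rate can save only a vanishing number of bits per packet.

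## I. Introduction

Feedback loops in cyber-physical systems are commonly closed over packet networks. *Data-rate theorems* describe what such a network must deliver: information has to reach the controller at least as fast as the unstable modes of the plant produce it [4], [5]. When the guarantee must hold for every behavior of the channel, the relevant limit is a zero-error capacity, with feedback in the case of stabilization [6].

Event triggering can lower the payload rate, because the transmission times themselves are informative. Khojasteh, Tallapragada, Cortés, and Franceschetti examined this effect under unknown, bounded delay [1], [2], and disturbances were added in [3]. In [1], event triggering is compared with two time-triggered designs. In the first, packets queue and are delivered in order. In the second, the sensor waits for each delivery before transmitting again. The necessary rates given there for both designs [1, Theorems 2 and 3] grow linearly with the delay bound.

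Neither design covers a sensor that keeps transmitting while every packet meets the delay bound on its own. Such packets can arrive out of order, as happens in time-sensitive networks [7]. The usual remedy is a sequence number, which costs $\log w$ bits per packet.

Coding theory has treated reordering of bounded range without feedback. Langberg, Schwartz, and Yaakobi introduced the limited permutation channel [8]. To our knowledge, its capacity remains open even for binary symbols and radius one, despite improved codes [9], [10]. For sequences of distinct symbols, Körner, Simonyi, and Sinaimeri found optimal codes of distance two [11]. Tamo and Schwartz [12] used Brégman's inequality [13] to bound sets of mutually confusable permutations. Zero-error capacities of related permuting and timing channels appear in [14], [15].

In the present work we drop the in-order hypothesis of [1] and determine how far the time-triggered rate can fall, for acknowledged packets of fixed size. The converse, Theorem 1, is a count of multisets of the kind used for permutation channels. Theorem 2 combines the use of Brégman's inequality in [12] with list decoding, and shows that the cost of delay is logarithmic. Our main result, Theorem 3, shows that the converse is exact for every $w$ once the alphabet exceeds an explicit threshold. Its proof uses a stability version of Brégman's inequality and an encoder that adapts to the acknowledgments. Theorem 4 limits what event triggering can add.

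*Notation.* We write $\log$ and $\ln$ for logarithms in bases $2$ and $e$, $\mathcal B(r)$ for the Euclidean ball of radius $r$ about the origin, and $\operatorname{per}$ for the permanent.

## II. Problem formulation

*System model.* The plant is
$$\dot x=Ax+Bu,\qquad x(0)\in\mathcal B(L)\subset\mathbb R^n,$$
where $L>0$ and all eigenvalues of $A$ have positive real part. The sensor measures $x$ exactly. The controller computes $u$ and an estimate $\hat x$ causally from the received symbols and their reception times. Both are deterministic, and they share a clock.

Fix $\sigma\ge0$ and put $z=x-\hat x$. The plant is *$\sigma$-observable* if some design guarantees $\|z(t)\|\le ce^{-\sigma t}$, with one constant $c$ for all initial states and delays. It is *$\sigma$-stabilizable* if the same can be guaranteed for $\|x(t)\|$. We set
$$h=\frac{\operatorname{tr}A+n\sigma}{\ln 2}.$$

*Transmission times and communication delay.* At time $kT$, $k=1,2,\dots$, the sensor sends a symbol $s_k\in\{1,\dots,q\}$, where $q\ge2$. It arrives at an arbitrary time in $[kT,kT+\gamma]$. Simultaneous arrivals are presented in an order chosen by the channel.

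We call $[kT,(k+1)T)$ *step* $k$. Packet $k$ thus arrives in one of the steps $k,\dots,k+w-1$, where
$$w=\lfloor\gamma/T\rfloor+1 .$$
Let $y_k$ be the multiset of symbols arriving in step $k$. Through acknowledgments, the sensor knows $y_1,\dots,y_{k-1}$ when it chooses $s_k$.

If a packet overtakes another with the same symbol, exchanging their arrival steps keeps both admissible and changes no $y_k$. We therefore adopt the convention that *equal symbols never overtake each other*.

*Information transmission rate.* The packet size is $\log q$ bits, and the transmission rate is $R_s=(\log q)/T$. All packets have the same size, so their lengths cannot serve as free sequence numbers. Throughout,
$$M=\binom{q+w-1}{w},\qquad \Lambda=(w!)^{1/w}.$$
Here $M$ is the number of multisets of $w$ symbols, and
$$q^w/w!\ \le\ M\ \le\ \bigl(q+\tfrac{w-1}{2}\bigr)^w/w!. \tag{1}$$

## III. Necessary condition on the transmission rate for time triggering

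We first recall the volume argument of [4] and [1, Theorem 1].

**Lemma 1.** *Suppose that, under some admissible rule for choosing the delays, the controller's record up to time $t$ takes at most $\mathcal N(t)$ values as $x(0)$ varies. If the design achieves $\sigma$-observability or $\sigma$-stabilizability, then $\mathcal N(t)\ge c'2^{ht}$ for a constant $c'>0$.*

*Proof.* The record fixes $\hat x(t)$ and the input on $[0,t]$. It therefore confines $e^{At}x(0)$ to a ball of radius $ce^{-\sigma t}$, and $x(0)$ to an ellipsoid of volume proportional to $e^{-(\operatorname{tr}A+n\sigma)t}$. These ellipsoids must cover $\mathcal B(L)$. ∎

**Theorem 1.** *Consider the model of Section II. If the plant is $\sigma$-observable or $\sigma$-stabilizable, then $M\ge 2^{hwT}$.*

*Proof.* For each $j$, deliver packets $(j-1)w+1,\dots,jw$ together at time $jwT$, sorted by symbol. No delay exceeds $(w-1)T\le\gamma$. Then $\mathcal N(jwT)\le M^j$, and Lemma 1 applies. ∎

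## IV. Sufficient conditions on the transmission rate for time triggering

### A. From randomized policies to control

A *policy* specifies a conditional law $p(s_k\mid s_{<k},y_{<k})$ for each $k$. A word $s=(s_1,\dots,s_N)$ *explains* an output $y=(y_1,\dots,y_N)$ if admissible delays produce $y$ from $s$, starting with an empty channel. The *weight* of this explanation is $\prod_k p(s_k\mid s_{<k},y_{<k})$. Let $\pi(y)$ be the total weight of all explanations of $y$.

The output $y$ is *closed* if it contains $N$ arrivals, so that the channel is empty after step $N$.

The next lemma uses the technique of Shannon and Elias [16], [17], in which feedback resolves a short list.

**Lemma 2.** *Suppose that $\lambda>1$ and that a policy satisfies $\pi(y)\le\lambda^{-N}$ for every closed output of every length $N$. Then any rate below $\log\lambda$ bits per packet is achievable with zero error. If $\log\lambda>hT$, the plant is $\sigma$-observable, and it is $\sigma$-stabilizable when $(A,B)$ is controllable.*

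*Proof.* Let $y$ be any output of length $N$. Adding the packets still in flight to $y_N$ turns each explanation of $y$ into an explanation, with the same weight, of one of at most $q^w$ closed outputs. Hence $\pi(y)\le q^w\lambda^{-N}$.

Take $J=\lfloor\lambda^N\rfloor$ messages. Independently for each message, build a table that assigns a symbol to every history $y_{<k}$, drawing the entries recursively from the policy. For a fixed $y$, the word that a table produces along $y$ explains $y$ with probability $\pi(y)$.

There are at most $(qw)^N$ outputs. The probability that some output is explained by $N$ or more messages is therefore at most $(qw)^Nq^{wN}/N!$, which is below one for large $N$. Fix tables for which this does not happen.

After $N$ steps, both ends know the same list of fewer than $N$ messages. The sensor sends the position of the true message using $\lceil\log N\rceil$ bits, repeating each bit for $2w-1$ steps. During the last $w$ of these steps at least one packet arrives, and every arrival carries that bit.

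A round thus conveys one of $J$ messages in time
$$\tau=\bigl(N+(2w-1)\lceil\log N\rceil\bigr)T.$$
At its end, both sides know the multiset still in flight. They discard the next arrivals of those symbols. By our convention, the following round then behaves as if it began with an empty channel. This proves the first claim.

Now let $\log\lambda>hT$ and $F=e^{(A+\sigma I)\tau}$. For large $N$ we have $\|F^{-1}\|\le1$ and $J\ge3^n2^{h\tau}=3^n\det F$. Given a maximal $\rho$-separated subset of $F\mathcal B(\rho)$, the balls of radius $\rho/2$ about its points have disjoint interiors and lie in $F\mathcal B(3\rho/2)$. So $F\mathcal B(\rho)$ is covered by $J$ balls of radius $\rho$.

Within rounds, let $\dot{\hat x}=A\hat x+Bu$, so that $\dot z=Az$. If $\|z\|\le\rho e^{\sigma\tau}$ at the start of a round, then its value $e^{A\tau}z$ at the end lies in $F\mathcal B(\rho)$. The sensor sends the index of a covering ball containing this value. The controller adds the center of that ball to $\hat x$ at the end of the round, leaving $\|z\|\le\rho$. Iteration gives $\sigma$-observability.

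For stabilization, take $u=K\hat x$ with $A+BK+\sigma I$ Hurwitz, and use $\dot x=(A+BK)x-BKz$. ∎

**Remark 1.** For stabilization, the acknowledgments can travel through the plant, as in [18], [2]. The controller adds $e^{-(\sigma+1)t}\theta(t)b$ to its input, where $Bb\ne0$ and $\theta(t)\in[0,1]$ encodes the symbols received so far and their steps. The sensor recovers $\theta$ from the left derivative of $x$ at each transmission time. The added term does not affect the decay bound.

### B. Counting explanations

To a closed output $y$ of length $N$ we associate an $N\times N$ zero-one matrix. It has one row for each arrival. An arrival in step $a$ has ones in the columns $[\max\{1,a-w+1\},a]$, which are its possible sending steps.

Every explanation comes from a perfect matching of rows to columns, and the matching determines the explanation. Thus $y$ has at most $\operatorname{per}(y)$ explanations, where $\operatorname{per}(y)$ is the permanent of this matrix.

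More generally, consider a square zero-one matrix in which the ones of row $i$ form an interval $I_i$ of at most $w$ columns. A row is *tight* if its interval has length $w$ and is shared by $w$ rows. Otherwise it is *loose*.

**Lemma 3.** *If such a matrix has order $N$ and at least $d$ loose rows, its permanent is at most $\Lambda^Ne^{-\varepsilon d}$, where $\varepsilon=1/(7500w^4)$.*

The case $d=0$ is Brégman's inequality. We obtain the extra factor by tracking the loss in Radhakrishnan's entropy proof [19].

*Proof.* We may assume that $w\ge2$ and that a perfect matching exists. Let $\phi$ be a uniformly random one. Reveal its values in an independent, uniformly random order of the rows.

When row $i$ is reached, let $C_i$ be the set of unused columns in $I_i$. Let $D_i\ge0$ be $\ln|C_i|$ minus the entropy of the conditional law of $\phi(i)$, given the order and the values revealed so far. Given $\phi$, the rank of $i$ among the rows $\phi^{-1}(I_i)$ is uniform, so $|C_i|$ is uniform on $\{1,\dots,|I_i|\}$. The chain rule gives
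$$\ln\operatorname{per}=\sum_i\Bigl(\frac{\ln(|I_i|!)}{|I_i|}-\mathbb E D_i\Bigr). \tag{2}$$
For a row with $|I_i|<w$, the first term is at most $\ln\Lambda-1/w^2$. Such rows already supply the required loss.

Fix $\phi$ and a loose row $i$ with $|I_i|=w$. Write $j\to l$ when $\phi(l)\in I_j$. The $w$ rows $j$ with $i\to j$ cannot all have $I_j\supseteq I_i$, since $i$ would then be tight. We choose a set $S$ of rows and a row $r\in S$ as follows.

- If some $j$ has $i\to j$ and $j\not\to i$, take $S=\{i,j\}$ and $r=i$.
- Otherwise there are distinct rows $i,j,l$ with $i\leftrightarrow j$, $i\leftrightarrow l$, and $j\not\to l$. Take $S=\{i,j,l\}$. Put $r=j$ if $l\not\to j$, and $r=i$ if $l\to j$.

Consider a uniform perfect matching of the submatrix with rows $S$ and columns $\phi(S)$. In the three situations, the law of the column of $r$ on $I_r\cap\phi(S)$ is $(1,0)$, $(\frac23,\frac13)$, and $(\frac14,\frac14,\frac12)$, respectively. Each has entropy more than $1/20$ below that of the corresponding uniform law.

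Let $U$ be the set of rows whose intervals meet $\bigcup_{j\in S}I_j$. These intervals lie within $5w$ columns, so $|U|\le5w$. With probability at least $(5w)^{-3}$, all of $U\setminus S$ precedes $r$ and the rest of $S$ follows $r$.

On this event, the unused columns of $\bigcup_{j\in S}I_j$ are exactly $\phi(S)$, and no unrevealed row outside $S$ can take them. The conditional matching on $S$ is therefore uniform, and $D_r\ge1/20$. Hence $\mathbb E[D_r\mid\phi]\ge1/(2500w^3)$.

A given row $r$ is chosen by at most $3w$ rows $i$, because $I_i$ meets $I_r$. So each loose row of length $w$ contributes at least $\varepsilon$ to $\sum_r\mathbb E[D_r\mid\phi]$. Averaging over $\phi$ and using (2) proves the lemma. ∎

**Theorem 2.** *Consider the model of Section II, with any $q\ge2$. If $q>\Lambda2^{hT}$, the plant is $\sigma$-observable, and it is $\sigma$-stabilizable when $(A,B)$ is controllable. Consequently, the least alphabet size $q^*$ satisfies*
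$$\Lambda2^{hT}-\tfrac{w-1}{2}\ \le\ q^*\ \le\ \Lambda2^{hT}+1 .$$
*In particular, as $hT\to\infty$, uniformly in $w$, the least rate satisfies*
$$TR_s=hT+\frac{\log w!}{w}+O(2^{-hT}).$$

*Proof.* For independent uniform symbols, $\pi(y)\le q^{-N}\operatorname{per}(y)\le(q/\Lambda)^{-N}$. Apply Lemma 2. The lower bound follows from Theorem 1 and (1). The last claim uses $\Lambda\ge w/e$. ∎

**Remark 2.** The delay enters additively and logarithmically. The linear growth in [1, Theorems 2 and 3], which concern different channel and scheduling hypotheses, is thus not forced by the delay bound itself. The overhead $\frac1w\log w!$ is also smaller than a sequence number: the saving is half a bit for $w=2$ and tends to $\log e\approx1.44$ bits as $w\to\infty$.

### C. The exact condition

Theorems 1 and 2 coincide for $w=1$. We now close the gap for $w\ge2$ and large alphabets.

**Theorem 3.** *Consider the model of Section II, with $w\ge2$ and*
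$$q\ \ge\ 2^{18}w^5(w!)^2 .$$
*The zero-error feedback capacity of the channel is exactly*
$$\frac1w\log\binom{q+w-1}{w}\quad\text{bits per packet.}$$
*If $M>2^{hwT}$, the plant is $\sigma$-observable, and it is $\sigma$-stabilizable when $(A,B)$ is controllable. If $M<2^{hwT}$, it is neither.*

To match Theorem 1, a block of $w$ packets must carry a uniformly distributed multiset. This favors words with repeated symbols. The channel can hold back a repeated symbol without revealing anything, and then confuse it with the next block. The policy below keeps a small *guard set* of symbols that makes such a packet recognizable. In all other situations, Lemma 3 provides slack.

*Proof.* The delays in the proof of Theorem 1 give the upper bound on the capacity, and that theorem gives the last claim. By Lemma 2, it remains to construct a policy with $\pi(y)\le\lambda^{-N}$ for closed outputs, where $\lambda=M^{1/w}$.

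**The policy.** The policy restarts whenever the channel is empty at the end of a step. The steps between two restarts form an *episode*. An episode begins with a *block* whose guard set is $G=\emptyset$.

For a guard set $G$, arranged on a circle in increasing order, let $G^+(v)$ consist of $v\in G$ and the next $\lfloor|G|/2\rfloor$ elements. For distinct $v,v'\in G$,
$$v'\in G^+(v)\quad\text{or}\quad v\in G^+(v'). \tag{3}$$

A block with guard set $G$ proceeds as follows.

1. Draw a multiset $\mu$ of $w$ symbols uniformly. A symbol of $\mu$ is *special* if it lies in $G$ or is repeated in $\mu$. If there is a special symbol, *reserve* one copy of the smallest one for the last position. Send the other copies first, in uniformly random order.

2. After each of the first $w-1$ steps of the block, check whether the episode has had more arrivals than the number of packets it sent before the block. If so, abandon the block and enter *free mode*.

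3. If the block is completed and the channel is not empty, let $V$ be the set of symbols that arrived in its last step. The block is *regular* if every unreserved copy in $\mu$ has its symbol in $V$. If it is irregular, enter free mode. If it is regular, start a new block with guard set $G'$. Take $G'=V\cup G^+(v)$ if there is a reserved symbol $v\notin V$, and $G'=V$ otherwise.

Free mode lasts until the episode ends. In it, each symbol is uniform among those that are neither in the current guard set nor among the last $2w$ symbols sent since the latest block began.

In a regular block, a reserved symbol $v\notin V$ cannot be repeated. So $v\in G$, and $G^+(v)$ is defined. Also $|V|\le w-1$, so by induction all guard sets have size at most $2w$. A symbol in free mode therefore has probability at most $1/(q-4w)$.

**Two estimates.** Put $\kappa=3w\cdot w!$. For a word $\xi$ of length $t\le w-1$,
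$$\Pr(\text{a block begins with }\xi)\le
\begin{cases}q^{-t}(1+\kappa/q)&\text{always},\\ q^{-t}\kappa/q&\text{if }\xi\text{ contains a symbol of }G.\end{cases} \tag{4}$$
Indeed, a full word without special symbols has probability $1/(Mw!)\le q^{-w}$ and avoids $G$. A full word with special symbols has probability at most $1/M\le w!\,q^{-w}$. Given its earlier symbols, its last symbol has at most $3w$ possible values. Summing over the extensions of $\xi$ gives (4).

Next put
$$\ell=\max\{1,N-2w\},\qquad \Theta=(q-4w)^{-N}\Lambda^Ne^{-\varepsilon\ell}.$$
We claim that
$$(1+2\kappa\,w!/q)\,\Theta\le\lambda^{-N}. \tag{5}$$
We have $\lambda\le(q+w)/\Lambda$, $N\le(2w+1)\ell$, and $\ln\frac{q+w}{q-4w}\le10w/q$. The logarithm of the ratio of the left side to the right side is therefore at most
$$\ell\Bigl(\frac{10w(2w+1)+6w(w!)^2}{q}-\varepsilon\Bigr)\le\ell\Bigl(\frac{19w(w!)^2}{q}-\varepsilon\Bigr)\le0 .$$

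**The induction.** Let $y$ be the output of one episode of length $N$. Let $\pi_G(y)$ be its total weight when the first block has guard set $G$, where $|G|\le2w$. We prove by induction on $N$ that
$$\pi_G(y)\le\lambda^{-N}. \tag{6}$$
Weights multiply over episodes, so this suffices.

Let $a(k)$ count the arrivals in the first $k$ steps, with $a(k)=N$ for $k\ge N$. If $w$ packets arrive in a single step, the channel is empty afterwards. Tight rows of $y$ can thus come only from step $N$.

*Case 1: $a(w-1)>0$.* At most $w-1$ symbols of the block are sent. By (4), each explanation has weight at most $(1+\kappa/q)(q-4w)^{-N}$. The first arrival is loose and at most $w$ rows are tight, so at least $\ell$ rows are loose. Lemma 3 gives $\pi_G(y)\le(1+\kappa/q)\Theta$, and (5) applies.

*Case 2: $a(w-1)=0$ and $N=w$.* The output is the multiset of the block, and $\pi_G(y)=1/M=\lambda^{-w}$.

In the remaining cases, $a(w-1)=0$ and $N>w$. The *head* of an explanation is the multiset $\mu$ of its first $w$ symbols. The later packets form its *tail*. Head packets arrive in steps $w,\dots,2w-1$. By our convention, $\mu$ determines which arrivals these are. Deleting them leaves a closed output $y\setminus\mu$ of length $N-w$, which the tail explains.

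*Case 3: $a(2w-1)=w$.* Every explanation has the same head $\mu$, namely the first $w$ arrivals. The output $y\setminus\mu$ is again that of an episode, with no arrival in its first $w-1$ steps.

If the first block is regular, the policy responds to the rest of $y$ exactly as it would respond to $y\setminus\mu$ when started with $G'$. By induction,
$$\pi_G(y)\le M^{-1}\pi_{G'}(y\setminus\mu)\le\lambda^{-N}.$$

If the block is irregular, some unreserved copy has its symbol outside $V$. With probability at least $1/w$ that copy is placed first. This order is incompatible with $y$, since the first packet must arrive in step $w$. Hence
$$\pi_G(y)\le(1-1/w)\,M^{-1}(q-4w)^{-(N-w)}\operatorname{per}(y\setminus\mu).$$
The matrix of $y\setminus\mu$ has at least $N-2w$ loose rows, and $1-1/w\le e^{-\varepsilon}$. By (1) and Lemma 3, $\pi_G(y)\le\Theta$.

*Case 4: $a(2w-1)>w$.* If a second block is started, at most $w-1$ of its symbols are sent.

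Call an explanation *exceptional* if its first block is regular and the transmitted part of its second block contains a symbol of $G'$. By (1) and (4), such an explanation has weight at most $(\kappa\,w!/q)(q-4w)^{-N}$. The matrix of $y$ has at least $N-w\ge\ell$ loose rows. Exceptional explanations therefore contribute at most $(\kappa\,w!/q)\Theta$ in total.

Call the other explanations of positive weight *ordinary*. In an ordinary explanation, the symbols sent in steps $w+1,\dots,2w-1$ have the following properties.

- (i) If the first block is regular, they avoid $G'$.
- (ii) If it is irregular, they are distinct and avoid both $G$ and the head.

In either situation they avoid $V$. By (5), it suffices to show that ordinary explanations contribute at most $(1+\kappa/q)\Theta$.

*Case 4a: some ordinary explanation has a regular first block.* Let $\mu$ be its head. We show that all ordinary explanations have this head.

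Every arrival up to step $2w-1$ whose symbol lies in $V$ belongs to the head of every ordinary explanation. So all ordinary heads agree on $V$. If $\mu$ has no symbol outside $V$, we are done. Otherwise it has exactly one packet outside $V$, with reserved symbol $v\in G$.

Any other ordinary head then has exactly one packet outside $V$, with a symbol $v'\ne v$. The symbol $v$ arrives by step $2w-1$, so the second explanation sends it in one of the steps $w+1,\dots,2w-1$. By (ii), its first block is regular, and hence $v'\in G$ is its reserved symbol. By (i), $v\notin G^+(v')$. Exchanging the two explanations gives $v'\notin G^+(v)$, contradicting (3).

Ordinary explanations therefore contribute at most
$$M^{-1}(1+\kappa/q)(q-4w)^{-(N-w)}\operatorname{per}(y\setminus\mu).$$
Tight rows of $y\setminus\mu$ can come only from step $N$. Some tail packet arrives by step $2w-1$, and its row is loose. There are thus at least $\ell$ loose rows, and the contribution is at most $(1+\kappa/q)\Theta$.

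*Case 4b: every ordinary explanation has an irregular first block.* Among the arrivals in steps $w,\dots,2w-1$, *mark* those whose symbol lies in $G$ or occurs more than once in these steps. By (ii), every ordinary head contains all marked arrivals. They are precisely the copies of its special symbols.

Form a matrix $Y$ from the matrix of $y$ by changing the interval of each marked row to $[1,w]$. For an ordinary head $\mu$, let $f(\mu)$ be the probability that the order chosen in rule 1 is compatible with $y$. Let $b(\mu)$ be the number of ways to match the rows of the head to columns $1,\dots,w$ in $Y$. We claim that
$$w!\,f(\mu)\le b(\mu). \tag{7}$$

Within the first $w$ columns, the unmarked rows of the head have intervals $[\beta_i,w]$, which we index so that $\beta_1\ge\beta_2\ge\cdots$. Compatibility requires each corresponding symbol to be placed in its interval. If these symbols occupy uniformly random distinct positions among the first $w'$, this happens with probability
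$$\prod_i\max\Bigl\{0,\ 1-\frac{\beta_i-1}{w'-i+1}\Bigr\}.$$
The product is nondecreasing in $w'$ and equals $b(\mu)/w!$ at $w'=w$. Rule 1 uses $w'=w-1$ or $w'=w$, so (7) follows.

Distinct heads use distinct sets of rows. By (1) and (7), ordinary explanations contribute at most
$$(q-4w)^{-N}\sum_\mu b(\mu)\operatorname{per}(y\setminus\mu)\ \le\ (q-4w)^{-N}\operatorname{per}Y .$$

We may assume $\operatorname{per}Y>0$. A tight row of $Y$ has interval $[1,w]$ or comes from step $N$, so at most $2w$ rows are tight. If all rows were tight, then $N=2w$ and $w$ packets would arrive in step $2w$. This contradicts $a(2w-1)>w$. Hence $Y$ has at least $\ell$ loose rows, and Lemma 3 bounds the contribution by $\Theta$.

This proves (6) and the theorem. ∎

**Remark 3.** The threshold corresponds to packets of $O(w\log w)$ bits. For example, 64-bit packets satisfy it for all $w\le8$. We have not optimized it.

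## V. Necessary condition on the transmission rate for event triggering

We now let the sensor choose its transmission times freely, with the same alphabet, delay bound, and long-run packet budget. The proof rounds arrival times to a grid, as is customary for timing channels with bounded delay [15].

**Theorem 4.** *Let $\gamma>0$. Suppose that a sensor, with any triggering rule and any feedback about past arrivals, always sends at most $t/T+c_0$ packets in $[0,t)$, for a constant $c_0$. If the design achieves $\sigma$-observability or $\sigma$-stabilizability, then*
$$q\ \ge\ \frac{\gamma}{T}\Bigl(\frac{2^{hT}}{e}-1\Bigr).$$

*Proof.* Deliver all packets sent in $[(j-1)\gamma,j\gamma)$ at time $j\gamma$, sorted by symbol. The record at time $m\gamma$ is an array of $mq$ nonnegative counts, with sum at most $P=\lfloor m\gamma/T+c_0\rfloor$. Thus
$$\mathcal N(m\gamma)\le\binom{mq+P}{P}\le\bigl(e(1+mq/P)\bigr)^P .$$
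Letting $m\to\infty$ in Lemma 1 gives $2^{hT}\le e(1+qT/\gamma)$. ∎

**Remark 4.** Let $w\ge2$. Since $\gamma/T\ge w-1$, Theorems 2 and 4 show that, as $hT\to\infty$, event triggering saves at most
$$\log\frac{e\Lambda}{w-1}+o(1)\ \le\ \log\frac{w}{w-1}+\frac{\log(e\sqrt w)}{w}+o(1)$$
bits per packet over the best time-triggered design. The limiting bound is below $0.31$ for $w=16$ and tends to zero as $w$ grows. At equal packet rates, with many large packets in flight, the freedom to choose transmission times is worth very little.

## VI. Conclusions

For periodic, acknowledged packets of fixed size, we found the exact data-rate threshold under bounded delay and reordering whenever $q\ge2^{18}w^5(w!)^2$. For all parameters, we located the least alphabet size within an interval of length $(w+1)/2$. The exact threshold for smaller alphabets, the boundary case $M=2^{hwT}$, and estimation without acknowledgments are not settled here. Our codes come from a random selection, and efficient constructions remain to be found.
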